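# Consensus Across Negative Cut Sets via Non-reciprocal Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks which signed networks can be stabilized by choosing the magnitudes of their edge weights. With symmetric weights, a negative cut set rules out consensus, and stabilization needs a self-loop in every positive component. Here the two ends of an edge agree on its sign but may use different magnitudes. We prove that a 2-connected signed graph with a negative edge has consensus weights with arbitrarily large gain margin if and only if it is not weakly balanced in the sense of Davis. For connected graphs, deciding whether such weights exist is NP-complete. The least number of positive edges with which a 2-connected graph can reach consensus is exactly its girth minus one. If a 2-connected graph has only negative edges and its shortest odd cycle has length $g$, the least number of stabilizing self-loops is $g-1$ or $g$. We also determine all complete signed graphs that can reach consensus.

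**Index Terms**—Signed Laplacian; negative cut set; weak structural balance; self-loop compensation; potential stability.

## I. Introduction

Diffusive coupling with positive weights drives every connected network to consensus [2]. Antagonistic edges change this picture, and several models for them have been studied [3], [4]. In the repelling model considered here, a negative edge pushes its two ends apart, and the Laplacian can be unstable.

For symmetric weights the graph-theoretic obstruction is well understood. Do, Boccaletti and Gross [5] showed that stability requires a spanning tree of positive edges. Bronski and DeVille [6] bounded the number of unstable modes from below by the number of positive components minus one. Zelazo and Bürger [7] proved that a cut of negative edges makes the Laplacian indefinite for all magnitudes.

Shao and Pan [1] took this *negative cut set* as their reason for introducing self-loop compensation: reweighting cannot help, so agents incident to negative edges must damp their own states. They also observed numerically that more compensation can destabilize a directed network.

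The cut set argument uses symmetry. Results for directed networks, such as the perturbation bounds of [8] and the eventual positivity criteria of [9], concern a given matrix. The theory of potentially stable sign patterns [10]–[12] does let the magnitudes vary, but it does not tie the diagonal to the row sums. To our knowledge, the following question has not been addressed. *If two neighbors agree on whether they are friends or enemies, but not on how strongly, is a negative cut set still an obstruction? If not, what replaces it?*

The answer connects the two observations of [1]. An agent at which extra damping is harmful can stabilize a new neighbor across a negative edge, and this step can be repeated. Our contributions are as follows.

1) A 2-connected signed graph with a negative edge reaches consensus with arbitrarily large gain margin if and only if some cycle has exactly one negative edge. The obstruction is therefore the weak balance of Davis [13].

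2) Without 2-connectivity, deciding whether such weights exist is NP-complete, even with only two positive edges.

3) A 2-connected graph of girth $\gamma$ needs exactly $\gamma-1$ suitably placed positive edges for consensus, against $n-1$ for symmetric weights. A 2-connected signed graph can be stabilized with at most as many self-loops as there are negative edges on any one negative cycle. If all edges are negative, a shortest odd cycle gives the optimum up to one.

4) A complete signed graph with a negative edge can reach consensus if and only if it is structurally imbalanced and has at least two positive edges.

Notation is fixed in §II and the problem is stated in §III. Negative cut sets are treated in §IV, self-loop compensation in §V and complete networks in §VI. Concluding remarks are given in §VII.

## II. Preliminaries

### A. Notations

Let $\mathbf 1$ be the all-ones vector and $e_u$ a standard basis vector. For $M\in\mathbb R^{n\times n}$, let $M(U)$ be the matrix left after deleting the rows and columns in $U$. Write
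$$\det(sI+M)=\sum_{j=0}^n c_j(M)s^{n-j},$$
so that $c_j$ is the sum of the principal minors of order $j$.

We call $M$ *positive stable* if all its eigenvalues have positive real part. Then $c_1,\dots,c_n>0$. We call $M$ *critical* if zero is an algebraically simple eigenvalue and all others have positive real part. Then $c_1,\dots,c_{n-1}>0$, and the *influence* of node $u$ is
$$\pi_u=\frac{\det M(u)}{c_{n-1}(M)}=\frac{l_ur_u}{l^Tr},$$
where $l$ and $r$ are left and right null vectors. The influences sum to one.

### B. Graph Theory

A signed graph $\mathcal G$ is a connected simple undirected graph on $n\ge2$ nodes with a sign on each edge. It is *2-connected* if $n\ge3$ and it has no cut node. Its *girth* is the length of a shortest cycle.

The *positive components* are the components left after deleting the negative edges, isolated nodes included. Their number is $\tau$. The negative edges form a *negative cut set* exactly when $\tau\ge2$.

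A cycle is *negative* if it has an odd number of negative edges. The graph is *structurally balanced* if it has no negative cycle. In that case a gauge transformation, that is, conjugation by a diagonal $\pm1$ matrix, makes all weights positive [3]. The graph is *weakly balanced* [13] if no cycle has exactly one negative edge. Equivalently, no negative edge lies inside a positive component.

Each edge $\{i,j\}$ carries two *arcs* $i\to j$ and $j\to i$. A *forest* is a set of arcs with no directed cycle and at most one arc starting at each node. Each of its trees, possibly a single node, has one *root*, at which no arc starts.

## III. Signed Laplacian Dynamics

A *weighting* $W$ gives each arc $i\to j$ a nonzero weight $w_{ij}$ with the sign of its edge. It is *reciprocal* if $w_{ij}=w_{ji}$ on every edge. A *partial weighting* may also use the weight zero. With a compensation vector $k\ge0$, the dynamics of [1] are
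$$\dot x_i=\sum_j w_{ij}(x_j-x_i)-k_ix_i .$$
In matrix form, $\dot x=-\mathcal L^kx$ with $\mathcal L^k=\mathcal L+\operatorname{diag}(k)$. For $k=0$, all trajectories converge to multiples of $\mathbf 1$ if and only if $\mathcal L$ is critical. The consensus value is then $\sum_u\pi_ux_u(0)$.

For $\Lambda\ge1$, the *$\Lambda$-box* of $(W,k)$ is obtained by multiplying each $w_{ij}$ and each $k_i$ by its own factor in $[1/\Lambda,\Lambda]$.

**Definition 1.** The graph $\mathcal G$ *allows consensus* if $\mathcal L$ is critical for some weighting. It *robustly allows consensus* if, for every $\Lambda$, there is a weighting on whose whole $\Lambda$-box $\mathcal L$ is critical.

**Definition 2.** Let $\kappa(\mathcal G)$ be the least size of a set $\mathcal S$ such that $\mathcal L^k$ is positive stable for some weighting and some $k$ with support $\mathcal S$. Let $\kappa_{\rm rob}(\mathcal G)$ be the least size of a set for which, for every $\Lambda$, this can be achieved on a whole $\Lambda$-box.

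Both numbers are at least one, because $\mathcal L$ is singular. We first record the known baseline; compare [1], [5]–[7].

**Proposition 1.** Always $\kappa\le\kappa_{\rm rob}\le\tau$. Suppose that $\tau\ge2$ and that $k$ vanishes on a positive component $P$. If $W$ is reciprocal or $\mathcal G$ is structurally balanced, then $\mathcal L^k$ has a negative eigenvalue.

*Proof.* Compensate one node in each positive component and set the negative weights to zero. The diagonal blocks of $\mathcal L^k$ are irreducibly diagonally dominant with positive diagonal, hence positive stable. By compactness, sufficiently small negative weights preserve this on any given box.

For the second claim, the block $B$ indexed by $P$ satisfies $B\mathbf 1\le0$ and $B\mathbf 1\neq0$. In the reciprocal case, $\mathbf 1^TB\mathbf 1<0$ suffices. In the balanced case, $B$ is irreducible with nonpositive off-diagonal entries. Pairing $B\mathbf 1$ with its positive left Perron vector shows that its least real eigenvalue is negative. After a gauge transformation, monotonicity of the Perron root gives the same conclusion for $\mathcal L^k$. ∎

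**Example 1.** Let $\{1,2\},\{2,3\}$ be positive and $\{1,3\},\{3,4\}$ negative. Node 4 hangs on a negative cut edge. Nevertheless,
$$\mathcal L=\begin{bmatrix}-5&-1&6&0\\-20&21&-1&0\\1&-20&17&2\\0&0&1&-1\end{bmatrix}$$
has $\det(sI+\mathcal L)=s(s^3+32s^2+86s+97)$ and is critical. Its influences are $(-379,101,125,250)/97$.

**Lemma 1.** A real matrix sufficiently close to a critical matrix $M$ is critical if it is singular, and positive stable if its determinant is positive. In particular, $M+\epsilon e_ue_u^T$ is positive stable for small $\epsilon$ with $\epsilon\pi_u>0$. The required closeness is uniform on compact sets of critical matrices.

*Proof.* By continuity, $n-1$ eigenvalues stay in the open right half-plane, and their product is positive. The last eigenvalue is real and has the sign of the determinant. Finally, $\det(M+\epsilon e_ue_u^T)=\epsilon\pi_uc_{n-1}(M)$. ∎

Laplacians are always singular, and positive stability is an open condition. Zero weights can therefore be replaced by small weights of the correct sign. Hence *it suffices to construct partial weightings* in Definitions 1 and 2.

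## IV. Negative Cut Set and Weak Balance

### A. Crossing a Negative Cut Set

We add nodes one at a time on successively slower time scales, in the spirit of [10]–[12]. Attaching a new leaf $v$ to $u$, with $w_{uv}=a$ and $w_{vu}=b$, turns $M$ into
$$M'=\begin{bmatrix}M+ae_ue_u^T&-ae_u\\-be_u^T&b\end{bmatrix}.$$

**Lemma 2.** Let $M$ be critical. If $|a|$ and $|b|$ are small enough and $b+a\pi_u>0$, then $M'$ is critical, with influences
$$\pi'_x=\frac{b\,\pi_x}{b+a\pi_u}\quad(x\ne v),\qquad \pi'_v=\frac{a\,\pi_u}{b+a\pi_u}.$$
The required smallness is uniform on compact sets of critical matrices.

*Proof.* A Schur complement gives
$$\det(sI+M')=(s+b)\det(sI+M)+as\det(sI+M(u)).\tag{1}$$
After division by $s$, this polynomial is close to $\det(sI+M)$. So it has $n-1$ roots in the open left half-plane and one further real root. Its constant term $c_{n-1}(M)(b+a\pi_u)$ is positive, so that root is negative.

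For $x\ne u,v$, formula (1) applied to $M(x)$ at $s=0$ gives $\det M'(x)=b\det M(x)$. The same identity is immediate for $x=u$. Finally, $\det M'(v)=a\det M(u)$. ∎

Writing $a=\theta b$ with $\theta>0$, we obtain two moves.

- A *positive* leaf can be attached anywhere, with $\theta$ small. The old influences keep their signs.
- A *negative* leaf can be attached to a node of negative influence, with $\theta$ large. All old influences change sign.

After either move, the influence of the leaf has the same sign as that of its parent.

**Lemma 3.** Let $M$ be critical on a node set $A\cup B$, with positive influences on $A$ and negative influences on $B$. Hang disjoint signed trees on these nodes. Let $N_A$ and $N_B$ be the numbers of negative edges in the trees hung on $A$ and on $B$.

If $N_B-N_A\in\{0,1\}$, the tree edges can be weighted so that the enlarged matrix is critical with nonzero influences. Given $\Lambda$ and a compact set of such matrices $M$, one choice works for all of them and on the whole $\Lambda$-box of the tree weights, with fixed signs of the influences.

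*Proof.* List the new nodes of each side with parents before children. The two moves preserve the property that one side has positive influences and the other has negative influences.

Attach nodes on the currently negative side until one negative edge has been attached. The two sides then exchange signs, and we continue on the other side. Negative edges are thus attached in the order $B,A,B,\dots$, which exhausts them because $N_B-N_A\in\{0,1\}$. The remaining nodes are attached by positive edges.

At each step the possible matrices form a compact set, on which $|\pi_u|$ is bounded above and away from zero. The ratio $a/b$ varies by a factor of at most $\Lambda^2$ around its nominal value. So we can choose first $\theta$ and then $b$ uniformly. ∎

The next lemma supplies the trees. It uses the ordering of Lempel, Even and Cederbaum [14], as in the standard proof of the two-part Győri–Lovász theorem.

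**Lemma 4.** Let $\mathcal G$ be 2-connected and let $C=(y_1,\dots,y_\ell)$ be a cycle. There are $1\le m<\ell$ and disjoint trees of $\mathcal G$, one hung on each node of $C$ and together covering all nodes, such that $N_B-N_A\in\{0,1\}$ for $A=\{y_1,\dots,y_m\}$ and $B=C\setminus A$.

*Proof.* Start with the list $y_1,\dots,y_\ell$. While some node is unlisted, 2-connectivity gives a path between two distinct listed nodes whose interior is nonempty and unlisted. Insert this interior, in order, directly after the earlier endpoint.

We obtain a list $v_1=y_1,\dots,v_n=y_\ell$ in which every node outside $C$ has an earlier and a later neighbor. Fix one of each. For $1\le t<n$, let a node $v_i\notin C$ take its earlier neighbor as parent if $i\le t$, and its later neighbor otherwise. Put $A=C\cap\{v_1,\dots,v_t\}$ and $D(t)=N_B-N_A$.

Then $D(1)\ge0\ge D(n-1)$ and $D(t)-D(t+1)\in\{0,1,2\}$. The first $t$ with $D(t)\le1$ has $D(t)\in\{0,1\}$. ∎

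It remains to produce the required influences on the cycle. We include compensation here for use in §V.

**Lemma 5.** Let $C=(1,\dots,\ell)$ be a negative cycle with $\nu$ negative edges, one of which is $\{\ell,1\}$. Let $1\le m<\ell$. There are a partial weighting of $C$ and a vector $k\ge0$ such that $\mathcal L^k$ is critical, with $\pi_i>0$ for $i\le m$ and $\pi_i<0$ for $i>m$.

Exactly $\nu-1$ of $k_2,\dots,k_\ell$ are positive, and $k_1=0$ if $m=1$ or $\nu=1$. If $\nu=1$, the conclusion can be made to hold on a whole $\Lambda$-box, for any given $\Lambda$.

*Proof.* Let $\sigma_i$ be the sign of $\{i-1,i\}$. Put $\eta_i=\eta>0$ for $i<m$ and $\eta_i=0$ otherwise. Set $w_{1\ell}=-\epsilon$ and, for $2\le i\le\ell$,
$$w_{i,i-1}=\sigma_i,\qquad w_{i-1,i}=\eta_{i-1}\sigma_i,\qquad k_i=1-\sigma_i .$$
Let $M=G\mathcal L^kG$, where $G$ is diagonal with entries $\sigma_2\cdots\sigma_i$. This leaves the influences unchanged. The first and last entries of $G$ are 1, so $M_{i,i-1}=-1$, $M_{i,i+1}=-\eta_i$ and $M_{1\ell}=\epsilon$. The equation $Mr=0$ reads
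$$r_{i-1}=r_i-\eta_i(r_{i+1}-\sigma_{i+1}r_i)\qquad(2\le i\le\ell),$$
$$k_1r_1=\eta_1(r_2-\sigma_2r_1)-\epsilon(r_\ell-r_1),$$
where terms with $\eta_i=0$ are omitted.

Put $r_\ell=1$, define $r$ by the first line, and define $k_1$ by the second. Fix $\eta$ so small that $r>0$. Downward induction gives $r_1\le\dots\le r_\ell$.

If none of $\sigma_2,\dots,\sigma_m$ is negative, then $r=\mathbf 1$ and $k_1=0$. Otherwise $r_{i+1}-\sigma_{i+1}r_i>0$ for some $i<m$. This strict inequality propagates down to $i=1$, so $k_1>0$ for small $\epsilon$.

At $\epsilon=0$, the matrix $M$ is block triangular. Its leading $m\times m$ block is irreducible, has nonpositive off-diagonal entries and annihilates a positive vector. By Perron–Frobenius, this block is critical and has a positive left null vector. The other block is triangular with unit diagonal.

By Lemma 1, $M$ is critical for small $\epsilon>0$, with $l_1,\dots,l_m>0$ and $l^Tr>0$. The columns $i>m$ of $l^TM=0$ give
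$$l_{m+1}=\dots=l_\ell=-\epsilon l_1<0 .$$

If $\nu=1$, then $k=0$ and $r=\mathbf 1$ throughout the $\Lambda$-box. The same argument applies, with the last display replaced by $l_iw_{i,i-1}=l_1w_{1\ell}$ for $i>m$. Compactness gives a uniform $\epsilon$. ∎

**Theorem 1.** Let $\mathcal G$ be 2-connected and not weakly balanced. Then $\mathcal G$ robustly allows consensus, and $\kappa_{\rm rob}(\mathcal G)=1$.

*Proof.* Take a cycle with exactly one negative edge, labeled $\{y_\ell,y_1\}$. Choose $m$ and the trees by Lemma 4. Weight the cycle by Lemma 5 and the trees by Lemma 3. This gives consensus on a $\Lambda$-box. Some node has positive influence throughout the box, and by Lemma 1 a small self-loop there gives positive stability. ∎

**Remark 1.** At a node of negative influence, a small additional self-loop makes the determinant negative. Damping that destabilizes, as observed in [1, Example 3], is thus what allows a negative cut to be crossed.

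### B. Weakly Balanced Networks

Fix the support $\mathcal S$ of $k$. If $\mathcal S=\emptyset$, put $N=n-1$. Otherwise put $N=n$ and add a virtual leader $0$, with arcs $i\to0$ of weight $k_i$ for $i\in\mathcal S$. Let $w(F)$ be the product of the weights in an arc set $F$. The matrix-forest theorem [15] states that
$$c_j(\mathcal L^k)=\sum_{F\text{ a forest},\ |F|=j}w(F).\tag{2}$$

Call the weights *generic* if distinct arc sets have distinct values of $|w|$. Let $F_j$ then be the *heaviest* forest with $j$ arcs, that is, the one maximizing $|w|$. Such forests are familiar from metastable Markov chains, where the following nesting property is known [16]. We include a proof.

**Lemma 6.** For generic weights, $|w(F_{j-1})w(F_{j+1})|<w(F_j)^2$ for $1\le j<N$. Moreover, for $0\le j<N$, the forest $F_{j+1}$ arises from $F_j$ as follows. One tree, with node set $T\not\ni0$, is replaced by the heaviest tree on $T$ rooted at some $u$. One arc from $u$ to a node outside $T$ is then added.

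*Proof.* To *swap* two forests on a node set means to exchange the arcs that start there. This preserves the product of their weights.

If $|F|<|F'|$, then $F$ has more trees, so one of them, $T$, contains no root of $F'$. In particular, $0\notin T$. No arc of $F$ enters or leaves $T$. Hence swapping on $T$ gives two forests, with $|F|+1$ and $|F'|-1$ arcs.

For $F_{j-1}$ and $F_{j+1}$, this gives two distinct forests with $j$ arcs and proves the inequality. For $F_j$ and $F_{j+1}$, uniqueness of the maximizers shows that they agree outside $T$.

Let $X\subseteq T$ consist of the nodes whose path in $F_{j+1}$ leaves $T$ by the same arc as the path of the old root. Put $Y=T\setminus X$. No arc of $F_{j+1}$ joins $X$ and $Y$, so swapping on $Y$ gives forests of unchanged sizes. Thus $F_j$ and $F_{j+1}$ agree on $Y$. But $F_j$ leads every node of $Y$ into $X$, so $Y=\emptyset$.

Exactly one arc of $F_{j+1}$ therefore leaves $T$. The other arcs starting in $T$ form a tree rooted at its tail, and this tree must be the heaviest one. ∎

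**Lemma 7.** The following are equivalent.

1) For every $\Lambda$, there is a $\Lambda$-box on which $\mathcal L^k$ is critical (if $\mathcal S=\emptyset$) or positive stable (if $\mathcal S\neq\emptyset$).

2) There are generic weights with $w(F_1),\dots,w(F_N)>0$.

*Proof.* Assume 1). Number the arcs $0,\dots,E-1$. Starting from the center of the box, multiply the weight of arc $e$ by $\exp(2^et)$, where $0\le t\le2^{-E}\log\Lambda$.

For two distinct arc sets, the logarithm of the ratio of their absolute weights is affine in $t$ with nonzero integer slope. It lies in $[-E\log2,E\log2]$ only on an interval of length at most $2E\log2$. For large $\Lambda$, some $t$ avoids all these intervals. Then $F_j$ outweighs all other terms of (2) together, so $w(F_j)$ has the sign of $c_j>0$.

Assume 2), and raise all magnitudes to a large power $t$. On the $\Lambda$-box, (2) gives
$$\tfrac12\Lambda^{-j}w(F_j)^t\le c_j\le2\Lambda^jw(F_j)^t .$$
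By Lemma 6, $c_j^2>4c_{j-1}c_{j+1}$ for large $t$. A polynomial with positive coefficients satisfying these inequalities has only real roots [17]. So all roots of $\sum_{j\le N}c_js^{N-j}$ are negative. ∎

**Theorem 2.** Let $\mathcal G$ be weakly balanced, with at least one negative edge. Then $\mathcal G$ does not robustly allow consensus, and $\kappa_{\rm rob}(\mathcal G)=\tau$.

*Proof.* Here $\tau\ge2$. Let $\mathcal S$, possibly empty, miss a positive component, and take any generic weights. The spanning tree $F_N$ contains a negative arc. Let $F_{j+1}$ be the first heaviest forest that does.

The tree $T$ in Lemma 6 has only positive arcs and does not contain $0$. So it lies in one positive component, inside which all edges are positive. Thus $F_{j+1}$ has exactly one negative arc, and $w(F_{j+1})<0$. Apply Lemma 7 and Proposition 1. ∎

**Corollary 1.** A 2-connected signed graph with a negative edge robustly allows consensus if and only if it is not weakly balanced.

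### C. Networks with Cut Nodes

The alternation in Lemma 3 can be forced by the graph.

**Lemma 8.** Let $\mathcal H$ be a connected graph with only negative edges, one of which is $\{a,b\}$. Form $\mathcal G$ by adding a node $c$ with positive edges to $a$ and $b$. Then $\mathcal G$ robustly allows consensus if and only if the nodes of $\mathcal H$ split into connected sets $A\ni a$ and $B\ni b$ whose sizes differ by at most one.

*Proof.* Given a split with $|B|\ge|A|$, apply Lemma 5 to $(a,c,b)$ with $m=1$. Then apply Lemma 3 to spanning trees of $A$ and $B$. The other case is symmetric.

Conversely, take the weights of Lemma 7, and assume $n\ge4$, since $n=3$ is trivial. Let $x\to h(x)$ be the heaviest arc starting at $x$.

*Step 1: a single tree grows.* By Lemma 6 and positivity, $F_2$ consists of two positive arcs on $U_2=\{a,b,c\}$. All arcs starting at other nodes are negative, so for $j\ge2$ the set $T$ in Lemma 6 is never an isolated node.

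Inductively, $F_{j+1}$ consists of the heaviest tree on $U_j$ rooted at some $u_j\ne c$, together with a negative arc $u_j\to v_j$. Here $U_{j+1}=U_j\cup\{v_j\}$. The tree on $U_j$ has negative weight. By symmetry assume $u_2=b$. Then $F_3$ contains $a\to b$.

For $x\in U$, let $H(U,x)$ be the heaviest forest whose arcs start exactly at the nodes of $U\setminus\{x\}$. Call $U$ *closed* if all these forests lie within $U$. In that case $H(U,x)$ is the heaviest tree on $U$ rooted at $x$.

*Step 2: $U_2$ is closed.* The tree $F_2$ is not rooted at $b$, because the heaviest tree on $U_2$ rooted at $b$ is negative. So $F_2$ contains $b\to c$ and no arc into $b$. The arc $b\to c$ can then be exchanged for any other arc from $b$, which shows that $h(b)=c$.

A similar exchange in $F_3$ shows that $a\to b$ is heavier than every arc from $a$ to a node outside $U_2$. Hence $H(U_2,b)$ and $H(U_2,c)$ lie within $U_2$.

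So does $H(U_2,a)$ if $h(c)=a$ or if $F_2$ is rooted at $a$. In the remaining case, $h(c)=b$ and $F_2=\{a\to c,b\to c\}$, so $h(a)=c$. The heaviest tree rooted at $b$ would then be the positive tree $a\to c\to b$, a contradiction.

*Step 3: closedness propagates.* Let $U_j$ be closed, with $j\le n-3$. The forest $F_{j+2}$ has an arc starting at $v_j$, so
$$|w(F_{j+2})|\le|w(F_{j+1})|\,|w_{v_jh(v_j)}| .$$
If $h(v_j)\notin U_j$, the negative forest $F_{j+1}\cup\{v_j\to h(v_j)\}$ attains this bound, which is impossible. Hence $h(v_j)\in U_j$, and
$$H(U_{j+1},x)=H(U_j,x)\cup\{v_j\to h(v_j)\}\qquad(x\in U_j),$$
$$H(U_{j+1},v_j)=F_{j+1}=H(U_j,u_j)\cup\{u_j\to v_j\}.$$
The first identity holds because both parts are separately heaviest and their union is a forest. Thus $U_{j+1}$ is closed.

*Step 4: the split.* Put $\phi(x)=x$ on $U_2$ and $\phi(v_j)=\phi(u_j)$. Each identity in Step 3 adds one negative arc, so
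$$\operatorname{sgn}w(H(U_j,x))=(-1)^j\operatorname{sgn}w(H(U_2,\phi(x)))\qquad(2\le j\le n-2).$$
The left side is negative for $x=u_j$. Therefore $\phi(u_j)$ alternates between $b$ and $a$. The sets $\phi^{-1}(a)$ and $\phi^{-1}(b)$ form the required split. ∎

**Theorem 3.** Deciding whether a connected signed graph robustly allows consensus is NP-complete, even for graphs with exactly two positive edges.

*Proof.* By Lemma 7, a certificate consists of forests $F_1,\dots,F_{n-1}$ of positive sign and log-magnitudes $\alpha$ such that $\alpha(F_j)\ge\alpha(F)+1$ for every other forest $F$ with $j$ arcs. A small perturbation makes such weights generic.

These inequalities have coefficients $0,\pm1$, so a feasible system has a rational solution of polynomial size. They can be checked by weighted matroid intersection, deleting each arc of $F_j$ in turn [18]. Hence the problem is in NP.

Balanced connected partitioning is known to be hard [19]. For the version in Lemma 8, we reduce directly from Set Cover. Take $p$ sets covering $q\ge1$ elements, and a target $1\le t\le p$. Build $\mathcal H$ as follows.

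- Join $a$ and $b$ to each other and to one node for each set.
- Join one node for each element to the sets containing it, and give it $p$ leaves.
- Give $b$ exactly $2t+q(p+1)-p$ leaves.

Each part of a split must have $1+t+q(p+1)$ nodes, and every leaf belongs to the part of its neighbor. If $A$ contains $t'$ set nodes and $q'$ element nodes, then $t'+q'(p+1)=t+q(p+1)$. This forces $t'=t$ and $q'=q$. Such a set $A$ is connected exactly when its $t$ sets cover all elements, and its complement is always connected. ∎

## V. Self-loop Compensation

We now drop the requirement of an arbitrarily large margin. For structurally balanced graphs, Proposition 1 still gives $\kappa=\tau$. Otherwise far fewer self-loops may suffice.

### A. Compensation on One Cycle

**Theorem 4.** If $\mathcal G$ is 2-connected and has a negative cycle with $\nu$ negative edges, then $\kappa(\mathcal G)\le\nu$.

*Proof.* Theorem 1 covers $\nu=1$. For $\nu\ge3$, Lemmas 4, 5 and 3 give a critical $\mathcal L^k$ with nonzero influences and with $\nu-1$ or $\nu$ positive entries in $k$. Change one positive entry $k_u$ by a small amount with the sign of $\pi_u$, and apply Lemma 1. ∎

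### B. Lower Bounds from Short Cycles

For diagonal matrices, the next lemma is a standard property of Gårding cones [20]. We give a proof in the generality needed here.

**Lemma 9.** Let $M\in\mathbb R^{n\times n}$ have nonpositive off-diagonal entries, and let $1\le r\le n$. If $c_1(M),\dots,c_r(M)>0$, then at least $r$ diagonal entries are positive.

*Proof.* Put $M_t=M+tI$. Since $\frac{d}{dt}c_j(M_t)=(n-j+1)c_{j-1}(M_t)$, the values of $t$ with $c_1(M_t),\dots,c_r(M_t)>0$ form a half-line $(\rho_r(M),\infty)$. Put $\rho_0=-\infty$. We prove by induction on $n$ that, for $2\le r\le n$:

(i) $\rho_{r-1}(M(v))\le\rho_r(M)$ for every $v$;

(ii) $c_r(M_t)\le0$ at $t=\rho_{r-1}(M)$.

Statement (i) is trivial for $r=1$. We also note that $c_r(M_t)=0$ at $t=\rho_r(M)$. This is clear if $\rho_{r-1}<\rho_r$, and otherwise it follows from (ii) and continuity.

Let $t=\max_v\rho_{r-1}(M(v))$, attained at $v$. Expanding by the cycle through $v$ gives
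$$c_r(M_t)=c_r(M_t(v))+(M_t)_{vv}\,c_{r-1}(M_t(v))-\sum_{C}\omega(C)\,c_{r-|C|}(M_t(C)).$$
Here $C$ runs over the directed cycles through $v$ with $2\le|C|\le r$, and $\omega(C)$ is the product of the absolute values of the entries along $C$.

The first term is nonpositive by (ii) for $M(v)$, or is zero if $r=n$. The second term vanishes. Repeated use of (i) on the smaller matrices gives $\rho_{r-|C|}(M(C))\le t$, so the sum is nonnegative. Hence $c_r(M_t)\le0$, which proves (i).

The identity $\sum_vc_j(M(v))=(n-j)c_j(M)$, applied to shifts of $M$, gives $\rho_{r-1}(M)\le t$. Since $c_r$ increases to the right of $\rho_{r-1}(M)$, statement (ii) follows.

Finally, suppose $\rho_r(M)<0$. By (i), deleting any $r-1$ nodes leaves a positive trace. This requires at least $r$ positive diagonal entries. ∎

**Theorem 5.** Suppose that $\mathcal L^k$ is critical or positive stable.

1) If a shortest negative cycle has length $g$, then at least $g-1$ nodes are compensated or incident to a positive edge.

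2) If $\mathcal G$ has finite girth $\gamma$, then the number of positive edges plus the number of compensated nodes is at least $\gamma-1$.

*Proof.* 1) Principal minors of order less than $g$ involve only cycles of positive weight. They are unchanged when each off-diagonal entry $-w_{ij}$ is replaced by $-|w_{ij}|$. By Lemma 9, $\sum_jw_{ij}+k_i>0$ for at least $g-1$ nodes.

2) For an edge $e=\{i,j\}$ of sign $\sigma_e$, put $z_e=\sqrt{|w_{ij}|}\,e_i-\sqrt{|w_{ji}|}\,e_j$. The symmetric matrix
$$S=\sum_e\sigma_ez_ez_e^T+\operatorname{diag}(k)$$
has the same diagonal as $\mathcal L^k$ and the same products of opposite entries. Principal minors of order less than $\gamma$ depend only on these data. Hence $c_1(S),\dots,c_{\gamma-1}(S)>0$.

Apply Lemma 9 to the diagonal matrix of eigenvalues of $S$. It shows that $S$ has at least $\gamma-1$ positive eigenvalues. Each positive edge and each self-loop contributes at most one. ∎

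**Corollary 2** (Fewest positive edges)**.** Among all signings of a 2-connected graph of girth $\gamma$ that allow consensus, the least number of positive edges is $\gamma-1$. The same holds for robust consensus.

*Proof.* Theorem 5 gives the lower bound. Make all but one edge of a shortest cycle positive and all other edges negative, and apply Theorem 1. ∎

**Corollary 3** (Purely antagonistic networks)**.** Let $\mathcal G$ be 2-connected with only negative edges. If it is bipartite, then $\kappa=n$. If its shortest odd cycle has length $g$, then $g-1\le\kappa\le g$. If $g=3$, then $\kappa=2$.

*Proof.* The first two claims follow from Proposition 1 and Theorems 4 and 5. For a triangle, it suffices to obtain $m=1$ in Lemma 4, since then $k_1=0$ in Lemma 5.

Suppose the proof of Lemma 4 gives $m=2$. Either $D(t)=0$, or $D(t)=1$ and $D(t+1)=-1$ with the same set $A$. In both cases, reversing the triangle exchanges the two sides and gives $m=1$. ∎

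## VI. Complete Signed Networks

Theorem 2 leaves open whether a weakly balanced network can reach consensus with a bounded margin. It can, and for complete graphs we obtain a full classification.

**Theorem 6.** A complete signed graph with a negative edge allows consensus if and only if it is structurally imbalanced and has at least two positive edges.

*Proof.* Necessity follows from Proposition 1 and Theorem 5. For sufficiency, Theorem 1 lets us assume that $\mathcal G$ is weakly balanced. Its positive components are then cliques, and there are at least three of them. Either two have size at least two, or one has size at least three. So $\mathcal G$ contains one of the following networks on five nodes. Unlisted weights are zero.

*Case 1: components $\{1,4\},\{2,5\},\{3\}$.* Take
$$w_{12}=w_{31}=-1,\quad w_{14}=10,\quad w_{41}=1,\quad w_{23}=-200,\quad w_{25}=210 .$$
Then $\det(sI+\mathcal L)/s$ equals
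$$(s^2+10s-1)(s+10)(s-1)+200(s+1)=s^4+19s^3+79s^2+91s+210 .$$

*Case 2: components $\{1,2,5\},\{3\},\{4\}$.* Take
$$w_{31}=w_{34}=w_{42}=-1,\quad w_{14}=-10,\quad w_{15}=20,\quad w_{23}=-400,\quad w_{25}=410 .$$
Then $\det(sI+\mathcal L)/s$ equals
$$(s+10)^2(s-1)(s-2)+400s=s^4+17s^3+42s^2+140s+200 .$$

The Routh–Hurwitz condition $c_1c_2c_3>c_3^2+c_1^2c_4$ reads $136591>84091$ in Case 1 and $99960>77400$ in Case 2. Both Laplacians are therefore critical, with $\pi_5=1$.

In either case, now set $w_{53}=-\epsilon$ with $\epsilon>0$ small. The Laplacian stays critical, and its fifth column gives
$$\sum_{i\le4}\pi_iw_{i5}=-\epsilon\pi_5<0 .$$
Since all $w_{i5}\ge0$, some influence is negative.

Both moves following Lemma 2 preserve the presence of influences of both signs. As $\mathcal G$ is complete, each remaining node can be attached in turn to a node of negative influence. ∎

Table I summarizes the results.

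**Table I.** 2-connected signed graphs with a negative edge. Here $\nu$ is the least number of negative edges on a negative cycle.

| Class | Consensus | Robust consensus | $\kappa$ | $\kappa_{\rm rob}$ |
|---|---|---|---|---|
| Structurally balanced | no | no | $\tau$ | $\tau$ |
| Weakly but not structurally balanced | depends on the graph | no | $\le\nu$ | $\tau$ |
| Not weakly balanced | yes | yes | $1$ | $1$ |

## VII. Concluding Remarks

A negative cut set need not prevent consensus once the magnitudes are non-reciprocal. On 2-connected graphs, the exact obstruction to consensus with arbitrarily large gain margin is weak balance. The least amount of cooperation is set by the girth, and the least number of self-loops in a purely antagonistic network is set, up to one, by the shortest odd cycle.

Our weights are designed centrally and span many orders of magnitude. We make no claim about convergence rates or transients. Two questions remain open: which non-complete weakly balanced graphs allow consensus, and which of the two values in Corollary 3 holds for a given graph with $g\ge5$.
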